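# On the decidability of learning self-describing functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call a class of recursive functions *finite-state* if membership of $f$ is determined by a Büchi automaton that compares $f$, argument by argument, with the partial function computed by the program $f(0)$. This format covers the classical witnesses for the non-union theorem and for the anomaly hierarchy of learning in the limit. We give an algorithm that decides from the automaton whether the class can be learned by a team of given size, each member of which learns in the limit or behaviorally correctly with a prescribed anomaly bound. The algorithm returns either the learners or a diagonalization against all learners. For finite-state classes, anomaly-free learning with a given rational probability or a given number of mind changes is decidable as well, and so is intrinsic completeness for learning in the limit. Under intrinsic reducibility there is a least finite-state class outside $EX$, and a least one outside $BC$. With pushdown automata in place of finite ones, learnability becomes undecidable.

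## 1. Introduction

In the model of Gold [11], a machine receives the values of a recursive function one after another and has to arrive at a program for it. Many variants of this model have been compared. The programs may have anomalies, they may have to stabilize only in their behavior, the number of mind changes may be bounded, or several machines may share the work [1,9,16,17].

The usual tool for such comparisons is a self-describing class. One requires the program $f(0)$ to stand in some relation to $f$, for example to compute $f$ with at most one error. One then looks for a learner that exploits this relation, or for a construction by the Recursion Theorem that defeats every learner. Both are found separately for each class and each learning type. Jain, Kinber, Papazian, Smith and Wiehagen [13] showed that a self-describing class can have maximal intrinsic complexity, and observed that a general account of the difficulty of such classes would need a formal notion of self-description.

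We propose such a notion and show that it makes the search for learners and diagonalizations mechanical. The relation between $f$ and the function computed by $f(0)$ is to be checked by a finite automaton on infinite words. For the resulting *finite-state classes* we prove the following.

- Learnability by a given team with members of types $EX^a$, $EX^*$ and $BC^a$ is decidable. The learners, or else a diagonalization, can be synthesized (Theorem 4.1).
- Learnability without anomalies and with at most $m$ mind changes is decidable (Theorem 5.1).
- $EX^a$-completeness in the sense of [10,13] is decidable (Theorem 6.1).
- A class lies outside $EX$ iff one fixed class is reducible to it, and likewise for $BC$ (Theorem 6.2).

The closest earlier work concerns automatic classes of languages [14,15]. There the automaton presents the targets themselves. Here it only relates a target to an arbitrary program, so a finite-state class can contain functions of arbitrarily high computational complexity. For r.e. families of languages given by indices, learnability is highly undecidable [2]. Case and Kötzing [8] have a uniform method for producing self-referential witnesses for a learning type; our question is whether a given class is learnable.

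The result resembles the synthesis theorem of Büchi and Landweber [6], but learning is not presented as a game of their kind. A conjectured program cannot see later data, computations converge in arbitrary order, and a diagonalization may withdraw arbitrarily long parts of the function it is building. To handle this we use a rank argument patterned on covering theorems of descriptive set theory [7,18]. We also borrow the idea of locking sequences [4], and that of defeating a team one member at a time [17].

Section 2 fixes notation and Section 3 gives examples. Section 4 contains the decision procedure. Sections 5 and 6 treat mind change complexity and intrinsic complexity, and Section 7 lists what remains open.

## 2. Definitions and notation

Let $R$ be the set of total recursive functions and $\varphi$ an acceptable programming system. Strings are regarded as partial functions on initial segments of $\mathbb N$, and $\subseteq$ is inclusion of graphs. We write $\psi|n$ for the restriction of $\psi$ to $\{0,\dots,n-1\}$, and $\psi|F$ for its restriction to a set $F$.

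A partial function $\eta$ has an *error* at $x$ with respect to a total function $g$ if $\eta(x)$ is undefined or differs from $g(x)$. It has a *wrong value* at $x$ if $\eta(x)$ is defined and differs from $g(x)$. "At most $*$" means finitely many, and "more than $*$" means infinitely many.

A *machine* is a total recursive map from strings to programs. It $EX^a$-learns $g$ if its hypotheses on $g$ converge to a program with at most $a$ errors. It $BC^a$-learns $g$ if almost all of them have at most $a$ errors. The superscript $0$ is omitted. The type $EX_m$ is $EX$ with at most $m$ mind changes, where the machine may output ? before its first hypothesis. A class belongs to the *team type* $[\mathcal I_1,\dots,\mathcal I_n]$ if there are machines $M_1,\dots,M_n$ such that each function of the class is $\mathcal I_i$-learned by $M_i$ for some $i$.

Let $\Sigma=(\mathbb N\cup\{\uparrow\})\times\mathbb N$, where $\uparrow$ stands for "undefined". A *point* is a pair $p=(\psi,g)$ of a partial and a total function, read as an infinite word over $\Sigma$. A *scheme* is a set of points.

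We use nondeterministic Büchi automata whose transitions are guarded by Presburger formulas about the current letter, with $\uparrow$ coded as $-1$. Such an automaton can test, for example, whether $\psi(x)$ is undefined, whether $\psi(x)=g(x)$, or whether $g(x)=0$. Automata may read several words in parallel. Numbers, finite sets, finite functions and finite words are coded as padded infinite words. The relations accepted in this way are called *regular*.

**Lemma 2.1.** *The regular relations are effectively closed under Boolean operations and quantification. Their emptiness is decidable, and in a non-empty one an ultimately periodic element can be found effectively.*

**Proof.** Finitely many guards divide the letters into finitely many definable cells. We can decide which cells are non-empty and pick a letter from each of these. With the cells as a finite alphabet, the assertions about Boolean operations, emptiness and periodic elements are Büchi's theorem [5]. For a projection, quantify existentially in each guard. (This is the argument of [3] for finite words.) □

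Write $eg$ for the function with values $e,g(0),g(1),\dots$, and put $\psi_e(x)=\varphi_e(x+1)$.

**Definition 2.1.** The *self-describing class* of a scheme $A$ is
$$U_A=\{eg \mid e\in\mathbb N,\ g\in R,\ (\psi_e,g)\in A\}.$$
It is a *finite-state class* if $A$ is regular.

A program for $eg$ can be turned into one for $g$ without adding errors, and conversely when $e$ is known. We therefore treat a learner for $U_A$ as a total recursive function $M(e,\sigma)$ such that $M(e,\cdot)$ has to learn $g$.

## 3. Natural examples of finite-state classes

The condition "$g(x)=0$ for almost all $x$" is regular and defines the class $FINSUP$ of functions of finite support. For $a\in\mathbb N\cup\{*\}$, the condition "$\psi$ has at most $a$ errors with respect to $g$" is regular too. Apart from the argument $0$, it defines the class
$$S^a=\{f\in R\mid \varphi_{f(0)}\text{ has at most }a\text{ errors with respect to }f\}$$
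of [9].

The argument $0$ makes no difference, because our diagonalizations can always set $\varphi_e(0)=e$. Thus Theorems 4.1 and 5.1 give the same answer for every class between $\{eg\in U_A\mid\varphi_e(0)=e\}$ and $U_A$. In particular, they apply to $S^a$ and to the class $S^0\cup FINSUP$ of the non-union theorem [1,4].

Two smaller finite-state classes will be important in Section 6.

- $HOLE$ consists of all $eg\in R$ such that $\psi_e\subseteq g$, the function $\psi_e$ is undefined on at most one argument, and $g$ is zero there.
- $PAD$ consists of all $eg\in R$ such that either $\psi_e=g$, or $\psi_e$ is a string $\sigma$ and $g=\sigma0^\infty$.

The following arguments are classical [1,4,9].

**Proposition 3.1.** $HOLE\notin EX$ *and* $PAD\notin BC$.

**Proof.** Given $M$, define $\psi_e$ in stages by the Recursion Theorem. At the start of a stage, the part defined so far is a string $\sigma$.

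For $HOLE$, let $x=|\sigma|$ and $j=M(e,\sigma)$. Leave $\psi_e(x)$ open and define further values to be $0$, until $M$ changes its mind on $\sigma0^\infty$ beyond $\sigma$ or $\varphi_j(x)=0$ is observed. In the first case put $\psi_e(x)=0$ and add enough zeros to preserve the mind change. In the second put $\psi_e(x)=1$. If a stage never ends, $M$ converges on $\sigma0^\infty$ to a program with an error at $x$. Otherwise $\psi_e$ is total, and on it $M$ diverges or converges to a wrong program.

For $PAD$, search for $k$ such that the program $M(e,\sigma0^k)$ returns $0$ on $|\sigma|+k$, and extend $\sigma$ to $\sigma0^k1$. If a search never ends, $M$ fails on $\sigma0^\infty$. Otherwise it fails on the total function $\psi_e$. □

Finite-state classes also occupy every level of the $BC^a$ hierarchy of [9].

**Proposition 3.2.** *For every integer $a\ge1$ there is a finite-state class in $BC^a\setminus BC^{a-1}$.*

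**Proof.** Let $g$ be 0–1-valued, and call an even argument with value $1$ a *mark*. Require that

- $\psi\subseteq g$, and $\psi$ is defined on all even arguments and below every mark;
- every odd argument with value $1$ lies below a mark;
- every interval without marks contains at most $a$ ones.

These conditions are regular. On input $\sigma$, conjecture $\sigma$, followed by zeros up to the next mark, followed by $\psi_e$ from that mark on. If there are infinitely many marks, every hypothesis has at most $a$ errors. Otherwise almost all hypotheses are correct.

To defeat a $BC^{a-1}$-learner, suppose $\psi_e$ has been fixed as a string $\sigma$ ending in a mark. Define further even values to be $0$, until a hypothesis on some $\sigma0^k$ returns $0$ on $a$ odd arguments beyond its input. Give these arguments the value $1$, place a new mark beyond everything used, fill the gaps with zeros, and repeat. If a search never ends, the learner fails on $\sigma0^\infty$. Otherwise infinitely many hypotheses have at least $a$ errors. □

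## 4. Deciding learnability

**Theorem 4.1.** *There is an algorithm which, given an automaton for a scheme $A$ and types $\mathcal I_1,\dots,\mathcal I_n$ from among $EX^a$ $(a\in\mathbb N\cup\{*\})$ and $BC^a$ $(a\in\mathbb N)$, decides whether $U_A\in[\mathcal I_1,\dots,\mathcal I_n]$.*

1. *If the answer is positive, it outputs a successful team.*
2. *If the answer is negative, it outputs a procedure that computes from any team a number $e$ such that the team fails on some $eg\in U_A$.*

Informally, the proof lets one member learn what it safely can, and passes the remaining functions to a weaker team. The weaker team has either lost that member or allows it fewer anomalies. The number of anomalies left depends on the function, so the induction needs a more general problem.

**Definition 4.1.** A *task* consists of a regular scheme $A$ and a finite, possibly empty, list of *members*. Member $i$ is of one of two kinds.

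- An *EX-member* has a bound $a_i\in\mathbb N\cup\{*\}$. A machine in this role *succeeds* at $p=(\psi,g)\in A$ if it $EX^{a_i}$-learns $g$. *Weak success* means the same.
- A *BC-member* has a bound $a_i\in\mathbb N$ and a *budget* $b_i:A\to\{-1,0,\dots,a_i\}$, whose level sets are given by automata. A machine in this role *succeeds* at $p$ if almost all its hypotheses on $g$ are total and have at most $b_i(p)$ wrong values. It *weakly succeeds* if almost all have cofinite domain and at most $b_i(p)$ wrong values. With budget $-1$, neither is possible.

The *weight* of a task is the number of EX-members plus the sum of $a_i+1$ over the BC-members.

**Definition 4.2.** A *solution* of a task is a list of total recursive functions $M_i(e,\sigma)$ such that, whenever $g\in R$ and $p=(\psi_e,g)\in A$, some $M_i(e,\cdot)$ succeeds at $p$.

A *refutation* is an algorithm that, given a machine $N_i$ for each member, enumerates a partial function $\theta$ with the following property: for some $g\in R$, the point $(\theta,g)$ is in $A$ and no $N_i$ weakly succeeds at it.

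No task has both. Indeed, given a refutation and total recursive functions $M_i$, the Recursion Theorem effectively provides $e$ such that $\varphi_e(0)=e$ and $\psi_e$ is the function enumerated against the machines $M_i(e,\cdot)$.

**Lemma 4.1.** *There is an algorithm that, given a task, outputs a solution or a refutation, and says which.*

This implies Theorem 4.1. Give each $BC^a$-member the constant budget $a$. Success then implies $BC^a$-learning, and $BC^a$-learning implies weak success. The number $e$ in part 2 is the one just described.

**Proof of Lemma 4.1.** We use recursion on the weight. Suppose there are no members. If $A$ is empty, the empty list is a solution. Otherwise, enumerating the first component of an ultimately periodic point of $A$ is a refutation. From now on let the weight be positive.

*Nodes.* A *node* $v$ is a finite word $(\delta_v,\gamma_v)$ over $\Sigma$, together with a run of the automaton for $A$ on it from an initial state to an accepting state. Here $\delta_v$ is a finite partial function and $\gamma_v$ is a string of length $|v|$. A node *extends* $v$ if it properly extends both the word and the run. A point *extends* $v$ if it has the word of $v$ as a prefix. Prefixes are taken letter by letter, including the occurrences of $\uparrow$. Every infinite chain of nodes converges to a point of $A$, and every point of $A$ is the limit of such a chain.

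The *profile* of $v$ consists of the last state of its run and, for each automaton in the task, the set of states reachable on its word. There are finitely many profiles. A set $Z$ of nodes is *saturated* if membership depends only on the profile. Such a set is regular, by the subset construction.

*Requests.* A *request* is a triple $(\delta,\sigma,\eta)$, where $\delta,\eta$ are finite partial functions and $\sigma$ is a string. A node $v'$ *grants* it if
$$\delta\subseteq\delta_{v'},\qquad \sigma\subseteq\gamma_{v'},\qquad \gamma_{v'}(x)\text{ is defined and differs from }\eta(x)\text{ for all }x\in\operatorname{dom}\eta .$$
Granting by a point is defined in the same way. Thus a request asks to respect the description $\delta$, to keep the data $\sigma$, and to contradict all the predictions $\eta$.

Fix a node $v$ and a saturated set $Z$. A request is *open at $(v,Z)$* if some node of $Z$ extending $v$ grants it. Otherwise it is *blocked*. This is decidable by Lemma 2.1. A blocked request stays blocked when any of its components is extended.

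A point $p=(\psi,g)$ extending $v$ is *$(k,F)$-flexible*, for $k\in\mathbb N$ and a finite set $F$, if
$$(\psi|n,\ g|k,\ g|F)\ \text{ is open at }(v,Z)\text{ for every }n.$$
In that case all elements of $F$ are at least $\max(k,|v|)$.

*Derived tasks.* For each member $i$, with $a=a_i$, we define a task $T(v,Z,i)$. Its scheme consists of certain points of $A$ that extend $v$. Members other than $i$ keep their bounds and budgets.

Suppose $i$ is an EX-member. Call $p$ a *threat* if it is $(k,\emptyset)$-flexible for all $k$, and $(0,\{x\})$-flexible for more than $a$ arguments $x$. The derived scheme consists of the threats, and member $i$ is deleted.

Suppose $i$ is a BC-member. Let the *radius* $r(p)$ be the largest $j\in\{1,\dots,a+1\}$ such that, for every $k$, the point $p$ is $(k,F)$-flexible for some $F$ with $j$ elements. Put $r(p)=0$ if there is no such $j$. The derived scheme consists of the points with $r(p)\ge1$ or $b_i(p)<a$. Member $i$ receives the bound $a-1$ and the budget
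$$b_i'(p)=\max\{-1,\ \min\{b_i(p),\ a-r(p)\}\}.$$
On the derived scheme this is at most $a-1$. If $a=0$, member $i$ is deleted instead.

In every case the weight decreases by one.

**Claim A.** The task $T(v,Z,i)$ can be computed from $v,Z,i$. Whether it has a solution depends only on $Z$, $i$ and the profile of $v$.

**Proof of Claim A.** Flexibility, being a threat, and each condition $r(p)=j$ are obtained from regular relations by Boolean operations and quantification. So Lemma 2.1 gives the first assertion.

Let $v$ and $v'$ have the same profile. Replacing the prefix $v$ by $v'$ maps the nodes extending $v$ bijectively onto those extending $v'$, and preserves profiles. It also maps the points of $A$ extending $v$ onto those extending $v'$, and preserves budgets. Since $Z$ is saturated, it preserves threats and radii. Hence the two derived tasks differ only by this replacement of a prefix.

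The replacement can be carried out effectively on a program for $\psi$, on the data $g$, and, in the opposite direction, on hypotheses. It preserves convergence and totality, and adds no errors. So a solution of either task yields a solution of the other. □

Let $Z_0$ be the set of all nodes, and put
$$Z_{t+1}=\{v\in Z_t\mid T(v,Z_t,i)\text{ has no solution for any member }i\}.$$
By Claim A each $Z_t$ is saturated. We compute $Z_{t+1}$ by applying the algorithm for smaller weight to one node of each profile that occurs. As there are finitely many profiles, we effectively reach a set $Z_\infty=Z_t=Z_{t+1}$.

**Claim B.** If $Z_\infty=\emptyset$, then a solution can be computed.

**Proof of Claim B.** Let $\rho(v)$ be the number $t$ with $v\in Z_t\setminus Z_{t+1}$. From $v$ we can compute a member $i(v)$ and a solution of $T(v,Z_{\rho(v)},i(v))$.

Let $p=(\psi_e,g)\in A$ with $g\in R$. Call $v$ *sound* for $p$ if $p$ extends $v$ and grants no request that is blocked at $(v,Z_{\rho(v)})$.

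A sound node exists. Take a chain of nodes converging to $p$, and on it a node $v$ with least $\rho(v)$. All later nodes of the chain lie in $Z_{\rho(v)}$. Any request granted by $p$ is granted by one of them, and is therefore open.

The first sound node, in a fixed effective list of nodes, can be found in the limit from $e$ and $g$. Indeed, whether $p$ extends $v$ depends on finitely many values of $g$ and finitely many computations of $\psi_e$. If $p$ grants a blocked request, this is eventually discovered. So the guess about the soundness of each node stabilizes, and hence so does the guess about the first sound node.

All members make this guess, and output a default program while they have no candidate. We describe their hypotheses when the guess is $v$, and verify them for the final guess. Write $i=i(v)$ and $a=a_i$. Blocking and flexibility refer to $(v,Z_{\rho(v)})$. The members other than $i$ copy their machines in the solution of the derived task.

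For a string $\sigma$, let $P_\sigma$ be computed as follows:

> On input $x$, search for $y$ and a finite $\delta\subseteq\psi_e$ such that $(\delta,\sigma,\{(x,y)\})$ is blocked. Output $y$.

By soundness, $P_\sigma\subseteq g$ whenever $\sigma\subseteq g$. Also, $P_{g|k}(x)$ is defined whenever $p$ is not $(k,\{x\})$-flexible.

*Case 1: $i$ is an EX-member.* It outputs a fixed program for $P_\emptyset$, depending only on $e$ and $v$. If $p$ is a threat, another member succeeds. Suppose it is not. By soundness, $p$ is $(k,\emptyset)$-flexible for all $k$. So it is $(0,\{x\})$-flexible for at most $a$ arguments $x$, and $P_\emptyset$ has at most $a$ errors.

*Case 2: $i$ is a BC-member.* On input $\sigma$, let $Q_\sigma$ be the partial function conjectured by member $i$ in the derived solution. If that member was deleted, let $Q_\sigma$ be empty. Enumerate $Q_\sigma$ as a chain of finite functions $\eta_0\subseteq\eta_1\subseteq\cdots$.

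Call $\eta_s$ *certified* if there is a finite $\delta\subseteq\psi_e$ such that $(\delta,\sigma,\eta)$ is blocked for every restriction $\eta$ of $\eta_s$ to exactly $a+1$ arguments of its domain. This is an r.e. condition. Member $i$ conjectures the following function $H_\sigma$:

> On input $x$, output the first value found among $P_\sigma(x)$ and the values $\eta_s(x)$ with $\eta_s$ certified.

Let $\sigma\subseteq g$. By soundness, a certified $\eta_s$ has at most $a$ wrong values. The $\eta_s$ form a chain and $P_\sigma\subseteq g$. Hence $H_\sigma$ has at most $a$ wrong values, and each of them is a wrong value of $Q_\sigma$.

Suppose $p$ is outside the derived scheme. Then $r(p)=0$ and $b_i(p)=a$. For some $k$, the point $p$ is not $(k,\{x\})$-flexible for any $x$. So $P_\sigma$, and with it $H_\sigma$, is total once $|\sigma|\ge k$. Thus member $i$ succeeds.

Suppose $p$ is in the derived scheme. Some member succeeds in the derived solution, and we need only consider the case that it is $i$. Put $r=r(p)$. For almost all $\sigma\subseteq g$, the function $Q_\sigma$ is total and has at most $\min\{b_i(p),a-r\}$ wrong values. In particular $r\le a$. Hence there is $k$ such that $p$ is not $(k,F)$-flexible for any $F$ with $r+1$ elements.

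Take such a $\sigma$ with $|\sigma|\ge k$, and a restriction $\eta$ of $Q_\sigma$ to $a+1$ arguments. It agrees with $g$ on a set $F$ of $r+1$ arguments. For large $n$ the request $(\psi_e|n,g|k,g|F)$ is blocked, and therefore so is $(\psi_e|n,\sigma,\eta)$. Each $\eta_s$ has only finitely many such restrictions, so each $\eta_s$ is certified. Consequently $H_\sigma$ is total and has at most $b_i(p)$ wrong values. Again member $i$ succeeds. □

**Claim C.** If $Z_\infty\ne\emptyset$, then a refutation can be computed.

**Proof of Claim C.** Write $Z=Z_\infty$. For every $v\in Z$ and every member $i$, the algorithm for smaller weight supplies a refutation of $T(v,Z,i)$.

Let machines $N_i$ be given. The following pairs $(\sigma,\eta)$ are the *attacks on $i$ at $v$*. They can be enumerated effectively.

- For an EX-member, with $j=N_i(\gamma_v)$: the pairs $(\sigma,\emptyset)$ with $\gamma_v\subseteq\sigma$ and $N_i(\sigma)\ne j$, and the pairs $(\gamma_v,\{(x,y)\})$ with $x\ge|v|$ and $\varphi_j(x)=y$.
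- For a BC-member: the pairs $(\sigma,\eta)$ with $\gamma_v\subseteq\sigma$, where $\eta\subseteq\varphi_{N_i(\sigma)}$ has exactly $a_i+1$ arguments.

Choose $v_0\in Z$, and assign the members to the stages in cyclic order.

> *Stage $s$.* Let $v=v_s$, and let $i$ be the member assigned to this stage. Enumerate $\delta_v$ into $\theta$. Run the refutation of $T(v,Z,i)$ against the machines of its members, and copy its output into $\theta$.
>
> After each step, let $\delta$ be the part of $\theta$ enumerated so far, and continue the enumeration of the attacks on $i$ at $v$ for one step. Test whether $(\delta,\sigma,\eta)$ is open at $(v,Z)$ for some attack $(\sigma,\eta)$ found so far. If so, abandon the running refutation, find a node $v_{s+1}\in Z$ that extends $v$ and grants this request, and go to stage $s+1$.

The enumeration is consistent. The refutation used in stage $s$ enumerates the first component of a point extending $v_s$, and $\delta_{v_{s+1}}$ includes everything enumerated before stage $s+1$.

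*Case 1: every stage ends.* The nodes converge to a point $(\theta,g)\in A$, and $g$ is recursive. Every member is successfully attacked infinitely often. So an EX-member either changes its mind infinitely often on $g$, or converges to a program with infinitely many wrong values. A BC-member $i$ outputs infinitely often a hypothesis with more than $a_i$ wrong values. No member weakly succeeds.

*Case 2: the stage for $v$ and $i$ never ends.* Then $\theta$ is exactly the output of the refutation of $T(v,Z,i)$. So for some $g\in R$, the point $p=(\theta,g)$ is in the derived scheme, and no member of the derived task weakly succeeds at it. It remains to show that $i$ does not weakly succeed at $p$ in the original task. Put $a=a_i$. Since the stage never ends,

$$\text{there is no attack }(\sigma,\eta)\text{ such that }(\theta|n,\sigma,\eta)\text{ is open for all }n.\tag{1}$$

If $i$ is an EX-member, then $p$ is a threat. As $p$ is $(k,\emptyset)$-flexible for all $k$, (1) shows that $N_i$ converges on $g$ to $j=N_i(\gamma_v)$. Whenever $p$ is $(0,\{x\})$-flexible, (1) shows that $\varphi_j$ has an error at $x$. There are more than $a$ such arguments.

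Let $i$ be a BC-member, put $r=r(p)$, and suppose that $N_i$ weakly succeeds at $p$. Consider $\sigma$ with $\gamma_v\subseteq\sigma\subseteq g$ such that $h=\varphi_{N_i(\sigma)}$ has cofinite domain and at most $b_i(p)$ wrong values. Almost all initial segments of $g$ are of this kind.

We show that $h$ has at most $a-r$ wrong values. This is clear for $r=0$. Let $r\ge1$, and suppose $h$ has wrong values on a set $E$ of $a+1-r$ arguments. Choose $k\ge|\sigma|$ beyond all errors of $h$, and a set $F$ of $r$ arguments such that $p$ is $(k,F)$-flexible. A node granting $(\theta|n,g|k,g|F)$ agrees with $g$ on $E$ and differs from $g$ on $F$. It therefore contradicts $h$ on all $a+1$ arguments of $E\cup F$. So the attack $(\sigma,h|(E\cup F))$ violates (1).

It follows that $\min\{b_i(p),a-r\}\ge0$, and that $N_i$ weakly succeeds with the budget $b_i'(p)$. Since $0\le b_i'(p)\le a-1$, member $i$ is present in the derived task. This contradicts the choice of $p$. □

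Claims B and C complete the proof of Lemma 4.1, and of Theorem 4.1. □

Pitt [16] proved that, for $EX$ and for $BC$, learning with probability at least $q$, where $1/(n+1)<q\le1/n$, is equivalent to learning by a team of $n$ machines. This gives the following.

**Corollary 4.1.** *Given a regular scheme $A$ and a rational $q\in(0,1]$, it is decidable whether $U_A$ can be $EX$-learned with probability at least $q$. The same holds for $BC$.*

The restriction to finite automata is essential.

**Theorem 4.2.** *For schemes given by nondeterministic Büchi pushdown automata over a finite alphabet, both $U_A\in EX$ and $U_A\in BC$ are undecidable.*

**Proof.** Disjointness of context-free languages $L_1,L_2\subseteq\{0,1\}^*$ is undecidable [12]. Let $A$ consist of the points $(w2\psi,w2g)$, with $g$ 0–1-valued, such that either $w\in L_1$ and $\psi=g$, or $w\in L_2$, $\psi$ is a string and $g=\psi0^\infty$. A pushdown automaton for $A$ can be constructed effectively.

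If $L_1\cap L_2=\emptyset$, a learner reads $w$ and decides which case applies. In the first case it conjectures $\psi_e$. In the second it conjectures the data up to the last non-zero value, followed by zeros. Thus $U_A\in EX$. If $w\in L_1\cap L_2$, the argument for $PAD$ in Proposition 3.1, started from $w2$, shows $U_A\notin BC$. □

## 5. Deciding mind change bounds

The search for a sound node gives no control over mind changes. For $EX_m$ we therefore use a different rank, defined by conditions that can be verified in finite time.

A *condition* is a pair $c=(\delta,\sigma)$ of a finite partial function and a string. Let $[c]$ be the set of points $(\psi,g)$ with $\delta\subseteq\psi$ and $\sigma\subseteq g$. Call $c$ *calm* for a scheme $B$ if, for every $(\psi,g)\in B\cap[c]$ and every $x$, there is $n$ such that no point of $B\cap[c]$ grants $(\psi|n,\sigma,g|\{x\})$. Put
$$A_0=A,\qquad A_{k+1}=A_k\setminus\bigcup\{[c]\mid c\text{ is calm for }A_k\}.$$
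If $A$ is regular, then Lemma 2.1 yields automata for all $A_k$ and for calmness.

**Theorem 5.1.** *For a regular scheme $A$ and $m\in\mathbb N$, we have $U_A\in EX_m$ iff $A_{m+1}=\emptyset$. Hence this is decidable from $A$ and $m$.*

**Proof.** Sufficiency: Let $p=(\psi_e,g)\in A$. The learner enumerates the pairs $(k,c)$ such that $k\le m$, $c$ is calm for $A_k$, and $p\in[c]$. It outputs ? until it finds one. Whenever it finds a pair whose $k$ is smaller than all earlier ones, it conjectures:

> On input $x$, search for $y$ and a finite $\delta'\subseteq\psi_e$ such that no point of $A_k\cap[c]$ grants $(\delta',\emptyset,\{(x,y)\})$. Output $y$.

There are at most $m$ mind changes. Since $A_{m+1}$ is empty, some pair is found. For the least $k$ that occurs we have $p\in A_k$. So the final program has no wrong values, and it is total by calmness.

Necessity: Suppose $A_{m+1}\ne\emptyset$, and let $M$ be a learner. We define $\psi_e$ by the Recursion Theorem. To *follow* a point $(\psi,g)$ means to enumerate $\psi$ into $\psi_e$ while running $M(e,\cdot)$ on $g$. All points below are ultimately periodic and are found by Lemma 2.1. Follow a point $q_0\in A_{m+1}$ until $M$ outputs a first hypothesis.

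Suppose that $k\le m$, that we are following $q_k\in A_{m+1-k}$, and that $M$ has made at least $k$ mind changes on the data $\sigma$. Let $j=M(e,\sigma)$, and let $\delta$ be the part of $\psi_e$ enumerated so far. Since $q_k\in[(\delta,\sigma)]$, this condition is not calm for $A_{m-k}$. Choose a point $p=(\psi,g)$ and an argument $x$ witnessing this. Follow $p$ until one of the following happens.

- $M$ changes its mind beyond $\sigma$. Put $q_{k+1}=p$.
- $\varphi_j(x)=g(x)$ is observed. Choose $q_{k+1}\in A_{m-k}$ that respects $\sigma$ and everything enumerated, and whose second component differs from $g$ at $x$. Follow it until $M$ changes its mind beyond $\sigma$.

If any wait lasts forever, $M$ fails on the point being followed. Otherwise we follow $q_{m+1}$ forever, and $M$ makes at least $m+1$ mind changes on it. □

## 6. Intrinsic complexity of finite-state classes

Recall from [10,13] that $U\le_{\mathcal I}V$ if there are recursive operators $\Theta,\Xi$ with the following properties for every $f\in U$. First, $\Theta(f)\in V$. Second, $\Xi$ maps each sequence of hypotheses that is successful for $\Theta(f)$ in the sense of $\mathcal I$ to one that is successful for $f$. We use this definition for unlearnable classes too. If $U\le_{\mathcal I}V$ and $V\in\mathcal I$, then $U\in\mathcal I$. A class in $\mathcal I$ is *$\mathcal I$-complete* if every class in $\mathcal I$ is reducible to it.

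A non-empty class is *dense* if each of its functions shares arbitrarily long initial segments with other functions of the class. We use two results from [13, Theorems 4.1–4.3].

- For $a\in\mathbb N$, a class in $EX^a$ is $EX^a$-complete iff it has an r.e. dense subclass.
- A class in $EX^*$ is $EX^*$-complete iff it has an r.e. dense subclass in which any two distinct functions differ infinitely often.

For an automaton, let $\operatorname{reach}(u)$ be the set of states reachable on the finite word $u$. A *fork* consists of finite words $u,w_0,w_1$ such that

1. $w_0,w_1$ have the same length and the same first component, but different second components;
2. $\operatorname{reach}(u)=\operatorname{reach}(uw_0)=\operatorname{reach}(uw_1)$;
3. some state in $\operatorname{reach}(u)$ has a loop on $w_0$ through an accepting state.

The existence of a fork is decidable by Lemma 2.1.

**Theorem 6.1.** *Let $A$ be regular and $a\in\mathbb N$. Then $U_A$ is $EX^a$-complete iff $U_A\in EX^a$ and the automaton for $A$ has a fork. Hence $EX^a$-completeness of finite-state classes is decidable. No finite-state class is $EX^*$-complete.*

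**Proof.** Sufficiency: For a fork, all points in $u\{w_0,w_1\}^*w_0^\infty$ belong to $A$. They have a common ultimately periodic first component $\psi_e$. The corresponding functions $eg$ form an r.e. dense subclass of $U_A$.

Necessity: Suppose $U_A$ has a dense subclass. We may assume that all its functions start with the same $e$. We choose functions $eg_k$ in it, accepting runs on the points $p_k=(\psi_e,g_k)$, infinite sets $H_0\supseteq H_1\supseteq\cdots$, and increasing numbers $n_k\in H_k$.

Given $g_k$, choose $H_k$ such that, for $n\in H_k$, the prefix of $p_k$ of length $n$ has a constant reach set $C_k$, and the chosen run is in a constant state $q_k$ after it. For $k>0$, take $n_k$ beyond a difference between $g_k$ and $g_{k-1}$. By density, choose $g_{k+1}\ne g_k$ agreeing with $g_k$ below $n_k$. For $j<k$, the functions $g_j$ and $g_k$ then agree below $n_j$ and differ below $n_{j+1}$.

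There are $j<k$ with $C_j=C_k$. Take $n\in H_k$ with $n\ge n_k$, so large that the run on $p_j$ visits an accepting state between $n_j$ and $n$. The common prefix of length $n_j$ and the segments of $p_j$ and $p_k$ from $n_j$ to $n$ form a fork.

Finally, suppose that the functions of the dense subclass pairwise differ infinitely often. Choose $j<k$ with $q_j=q_k$. Choose $n<n'$ in $H_k$ such that, between these positions, $g_j$ and $g_k$ differ and both runs visit accepting states. Let $w_0,w_1$ be the two segments, and let $u$ be the prefix of $p_j$ of length $n$. Then $A$ contains $u$ followed by any infinite sequence of the blocks $w_0,w_1$, and all these points have the same ultimately periodic first component. An $EX^*$-learner for $U_A$ would thus give one for all 0–1-valued recursive functions, which is impossible [9]. □

We turn from the hardest learnable classes to the easiest unlearnable ones. Informally, every failure of $EX$- or $BC$-learning for a finite-state class comes from one of the two arguments in Proposition 3.1.

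**Theorem 6.2.** *For every regular scheme $A$,*

1. *$U_A\notin EX$ iff $HOLE\le_{EX}U_A$;*
2. *$U_A\notin BC$ iff $PAD\le_{BC}U_A$.*

**Proof.** Sufficiency follows from Proposition 3.1.

Necessity: Apply the proof of Lemma 4.1 to one member of the relevant kind, with no anomalies. The set $Z=Z_\infty$ is non-empty. For each $v\in Z$ the derived scheme is non-empty, and we compute an ultimately periodic point $(\psi^v,g^v)$ in it.

In case 1 this point is a threat, and we compute $x^v$ such that it is $(0,\{x^v\})$-flexible. In case 2 it has radius $1$. We then compute numbers $k^v_i\le x^v_i$, with $k^v_0=0$ and $k^v_{i+1}=x^v_i+1$, such that it is $(k^v_i,\{x^v_i\})$-flexible.

Fix $v_0\in Z$ and put $l_0=0$. For each $e$, define $\theta_e$ in stages. In stage $s$, with $v=v_s$, enumerate $\delta_v$ and then $\psi^v$ into $\theta_e$ until the event described below occurs. Let $\delta$ be the part of $\theta_e$ enumerated by then.

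- *Case 1.* The event is that $\psi_e(s)$ converges, say after $t$ steps of the stage. If the value is $0$, make the request $(\delta,g^v|t,\emptyset)$. Otherwise make the request $(\delta,\emptyset,g^v|\{x^v\})$.
- *Case 2.* The event is that $\psi_e$ converges on $l_s,\dots,l_s+i$ for some $i$, with only the last value non-zero. Make the request $(\delta,g^v|k^v_i,g^v|\{x^v_i\})$, and put $l_{s+1}=l_s+i+1$.

The request is open at $(v,Z)$. Let $v_{s+1}$ be the first node of $Z$ that extends $v$ and grants it. If all stages end, put $G_e=\bigcup_s\gamma_{v_s}$. If stage $s$ never ends, put $G_e=g^{v_s}$. In both cases $G_e\in R$ and $(\theta_e,G_e)\in A$.

Choose an injective $h\in R$ with $\psi_{h(e)}=\theta_e$. For $eg$ in $HOLE$, respectively $PAD$, define $\Theta(eg)=h(e)G_e\in U_A$.

The operator $\Theta$ computes $G_e$ from $eg$ by simulating the stages. On entering stage $s$ it outputs the values of $\gamma_{v_s}$. It continues as follows.

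- *Case 1.* If $g(s)\ne0$, the stage must end, and $\Theta$ waits for this. If $g(s)=0$, it outputs the values of $g^v|t$ after $t$ steps of the stage. These are correct whether or not the stage ends.
- *Case 2.* It reads $g$ from $l_s$ on. After $i$ zeros it outputs the values of $g^v|k^v_i$. On meeting a non-zero value it waits for the stage to end, which must happen.

Conversely, from a program for $h(e)G_e$ we recover $e$ and compute $g$ as follows.

- *Case 1.* On argument $s$, run $\psi_e(s)$ and return its value if it converges. In parallel, wait for stage $s$ to begin, and return $0$ if $G_e(x^v)=g^v(x^v)$, where $v=v_s$. This equality fails if $g(s)\ne0$, and it holds if $\psi_e(s)$ is undefined. So we always obtain $g(s)$.
- *Case 2.* In stage $s$, with $v=v_s$, compare $G_e$ with $g^v$ at $x^v_0,x^v_1,\dots$ in turn. As long as they agree at $x^v_i$, we have $g(l_s+i)=0$. At the first disagreement, $g(l_s+i)$ is non-zero. Then the stage ends, and we read this value from $\psi_e$.

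Let $\Xi$ apply this effective transformation of programs to each hypothesis. It preserves convergence and correctness, so $\Theta$ and $\Xi$ form the required reduction. □

## 7. Conclusions

When self-description is checked by a finite automaton, learnability in the limit, behaviorally correct learnability, and their versions with anomalies and teams are decided by one fixed point computation. An empty fixed point yields the learners, and a non-empty one yields the diagonalization. For these classes the characterization of $EX^a$-completeness in [13] also becomes decidable, and it has a counterpart at the boundary of learnability in the two least classes $HOLE$ and $PAD$.

Several questions remain. Our procedures take the team size, the anomaly bounds and the mind change bound as input. We do not know whether one can decide that *some* finite team, or *some* mind change bound, suffices. We have not treated mind change bounds in combination with anomalies or teams, nor classes whose functions carry infinitely many programs. Each level of the recursion in Lemma 4.1 may enlarge the automata exponentially several times, and we have not determined the true complexity of the problem. Finally, we do not know whether intrinsic reducibility between two given finite-state classes is decidable.
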